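# An Information Ceiling for Semiparametric Functional Generalized Linear Models with Multi-Population Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When the response distribution of a generalized linear model is known, a strong signal can make the relative error of a coefficient arbitrarily small at a fixed sample size. We ask whether this remains possible when the baseline distribution is unspecified and $m+1$ populations borrow information through a density ratio model. It does not. For a single population, one observation carries at most $2.18$ units of efficient information about the logarithm of any regression coefficient, whatever the baseline, the predictors and the signal strength. For $m+1$ populations, the largest possible information per pooled observation is $\{1/4+o(1)\}\log^2m$ for every smooth non-affine density ratio basis. It remains at most $2.18$ for an affine basis. The upper bounds require no regularity conditions. They give finite-sample lower bounds on the relative risk of every estimator near every parameter value, and a bound on the empirical likelihood ratio that holds for every data set.

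## 1 Introduction

Studies of crop yield often relate an annual response to a weather curve, with only a few dozen observations in each year. Two practical questions are how precisely the size of a weather effect can be determined, and how much the data from other years can help.

Motivated by Kansas soybean yields, Hu, Hu and Cao (2026) proposed the following model for a response $Y$, scalar predictors $Z$ and a functional predictor $X$ in populations $k=0,\ldots,m$:
$$
dP_k(y\mid z,x)\propto\exp\{\eta_k(z,x)\,y+\theta_k^\top q(y)\}\,dG_0(y),
\qquad \eta_k(z,x)=z^\top\gamma_k+\langle x,\beta_k\rangle. \tag{1}
$$
The distribution $G_0$ is unspecified, the basis $q$ is given, and $\theta_0=0$. The baselines $dG_k\propto e^{\theta_k^\top q}dG_0$ follow the density ratio model (DRM) of Anderson (1979). For $m=0$, model (1) is the functional version of the proportional likelihood ratio model of Luo and Tsai (2012).

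Hu, Hu and Cao proved consistency of a penalized empirical likelihood estimator. They measured its accuracy by the relative integrated squared error,
$$
\mathrm{RISE}=\|\hat\beta_k-\beta_k\|^2/\|\beta_k\|^2,
$$
and found in simulations that borrowing lowers it. We ask how low a relative error can be in this model, if the baselines, the design, the signal and the auxiliary populations are all as favorable as possible.

For one population, Chen (2007), Tchetgen Tchetgen, Robins and Rotnitzky (2010) and Goldberg and Gorfine (2019) studied the nuisance tangent space and the efficient score. These works describe the information at a given distribution through a projection or an integral equation. For the DRM without predictors, Zhang and Chen (2023) showed that a much larger auxiliary sample gives parametric efficiency to the small samples. Chen (2026) identified parameters of parametric exponential families that can be learned at the rate of the auxiliary sample. To our knowledge, no upper bound on the information that is uniform over model (1) has been given, even for $m=0$.

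### 1.1 Interpretation of the information ceiling

In the Gaussian linear model, the coefficient in (1) is the usual slope divided by $\sigma^2$. Even if the slope were known, the unknown variance would limit the information about the logarithm of the coefficient to $1/2$ per observation. Our results show that a similar limit exists for every baseline, including discrete and multimodal ones with no apparent dispersion parameter. All coefficients can be multiplied by a common factor, and the baselines adjusted so that the conditional distributions change little.

For log-concave baselines, the adjustment is to raise each density to a power, and the limit follows from the varentropy inequality of Nguyen and Wang; see Fradelizi, Madiman and Wang (2016). This fails in general, because the logarithm of a density can have arbitrarily large variance. The power must be taken relative to a different reference measure, and the DRM requires the same reference measure for all populations. We construct it from a new maximal inequality for exponential families and the iteration of Rubio de Francia (1984). Our extremal examples use distributions with one heavy point and many light points. Reeb and Wolf (2015) showed that this shape maximizes the varentropy on a finite set, where the constant $1/4$ also appears.

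This paper makes three contributions. First, we prove a universal upper bound on the information in model (1). Second, we show that its leading term $\frac14\log^2m$ is exact for every smooth non-affine basis, including all the bases used by Hu, Hu and Cao. Third, we derive finite-sample consequences for arbitrary estimators and for the empirical likelihood.

## 2 Estimation

### 2.1 Information about a regression coefficient

We observe independent samples of sizes $n_k$. Put $N=\sum_k n_k$ and $\rho_k=n_k/N$. The predictors are fixed, or have distributions that do not depend on the parameters. We allow $G_0$ to be any probability measure on the real line. We assume only that $q$ is measurable and that the baselines and the conditional distributions in (1) can be normalized.

Let $b=(\gamma_k,\beta_k)_{k=0}^m$, and let $\psi$ be a linear functional with $\psi(b)\ne0$. Examples are a component of $\gamma_k$, an average of $\beta_k$ over an interval, and a contrast between populations. The efficient information per pooled observation about $\log|\psi(b)|$ is
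$$
\mathcal I(\psi)=\inf\sum_{k=0}^m\rho_k\,
E_k\operatorname{Var}_k\{\dot\eta_k(Z,X)Y+\dot\theta_k^\top q(Y)+h(Y)\mid Z,X\}. \tag{2}
$$
Here $\dot\eta_k=Z^\top\dot\gamma_k+\langle X,\dot\beta_k\rangle$. The infimum is over directions $\dot b$ with $\psi(\dot b)=\psi(b)$, vectors $\dot\theta_k$ with $\dot\theta_0=0$, and measurable functions $h$.

After conditional centering, the expression in braces is the score of a path along which $\log|\psi|$ has derivative one. Thus $1/\{N\mathcal I(\psi)\}$ is the usual semiparametric variance bound for $\hat\psi/\psi(b)$ (van der Vaart, 1998, Chapter 25). We define the *information ceiling*
$$
\kappa_q(m)=\sup\mathcal I(\psi),
$$
where the supremum is over all parameter values, designs, sampling fractions and functionals $\psi$.

### 2.2 Profile empirical likelihood

Let $G_0$ put mass $p_{k,i}>0$ on the observed response $y_{k,i}$, and write $\eta_{k,i}=\eta_k(z_{k,i},x_{k,i})$. The normalizing constants of the DRM cancel, so the empirical log-likelihood is
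$$
l_n(b,\theta,p)=\sum_{k,i}\log
\frac{p_{k,i}\exp\{\eta_{k,i}y_{k,i}+\theta_k^\top q(y_{k,i})\}}
{\sum_{r,j}p_{r,j}\exp\{\eta_{k,i}y_{r,j}+\theta_k^\top q(y_{r,j})\}}. \tag{3}
$$
Its profile is $\ell(b)=\sup_{\theta,p}l_n(b,\theta,p)$. The penalized estimator maximizes
$$
\ell_\lambda(b)=\ell(b)-\sum_k\lambda_k\|\beta_k''\|^2,\qquad\lambda_k\ge0,
$$
with each $\beta_k$ in a spline space.

## 3 Theoretical Results

Throughout, let
$$
K=\begin{cases}
2.18,& \text{if $m=0$ or $q$ is affine},\\[2pt]
\frac14\{\log(m+1)+7\}^2,&\text{otherwise}.
\end{cases}
$$

**Theorem 1 (Ceiling).** *For every parameter value $(b,\theta,G_0)$, there is a measurable function $h$ such that*
$$
b^s=sb,\qquad\theta^s=s\theta,\qquad dG_0^s\propto e^{(s-1)h}dG_0,\qquad s>3/4, \tag{4}
$$
*is a path in model (1) with the following property. In every population and at every predictor value, the conditional Fisher information about $s$ at $s=1$ is at most $K$. Consequently, $\kappa_q(m)\le K$.*

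The bound does not depend on the dimension of the predictors or of $q$. The next theorem shows that its growth in $m$ cannot be improved.

**Theorem 2 (Sharpness).** *Suppose that, on some interval of possible responses, $q$ is continuous and a linear combination of its components is strictly convex. For every integer $\nu$ with $3\le\nu\le m/2$,*
$$
\kappa_q(m)\ge\frac14\Bigl(1-\frac{2\nu}{m+1}\Bigr)^2\{1+\log(\nu-1)\}^2. \tag{5}
$$
*This bound holds even if the supremum is restricted to equal sample sizes, baselines with compactly supported densities, one bounded scalar predictor, and the single coefficient $\psi(b)=\gamma_0$. In particular,*
$$
\log m-\log\log m-O(1)\le2\sqrt{\kappa_q(m)}\le\log(m+1)+7,
$$
*and hence $\kappa_q(m)=\{1/4+o(1)\}\log^2m$ as $m\to\infty$.*

The hypothesis holds whenever $q$ is twice continuously differentiable and not affine on some interval. The bases $(y,y^2)$, $(y,\log y)$ and $(y,y^2,y^3,\log y)$ therefore have the same ceiling to first order.

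The ceiling also applies in finite samples, without any regularity or unbiasedness requirement on the estimator. Write $E_s$ for expectation along the path (4).

**Theorem 3 (Relative risk).** *For every parameter value with $\psi(b)\ne0$, every estimator $\hat\psi$ and every $\epsilon>0$,*
$$
\sup_{1\le s\le1+\epsilon/\sqrt K}
E_s\Bigl\{\frac{\hat\psi}{\psi(b^s)}-1\Bigr\}^2
\ge\frac{e^{-4\epsilon}}{K(N+4\pi^2\epsilon^{-2})}. \tag{6}
$$
*The same bound holds for the expected RISE of any estimator of a nonzero $\beta_k$.*

With $\epsilon=N^{-1/3}$, the right side is $\{1-O(N^{-1/3})\}/(NK)$ with an absolute implied constant. Since $m+1\le N$, no way of dividing $N$ observations among populations gives a local minimax relative error of smaller order than $1/(\sqrt N\log N)$.

The last result is deterministic.

**Theorem 4 (Empirical likelihood).** *For every data set and every $b$, the function $s\mapsto\ell(sb)-NK\log s$ is convex on $(0,\infty)$. If $\hat b$ maximizes $\ell$, then*
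$$
\ell(\hat b)-\ell(s\hat b)\le NK(s-1-\log s),\qquad s>0. \tag{7}
$$
*If $\hat b$ maximizes $\ell_\lambda$, then for any smoothing parameters,*
$$
\ell_\lambda(\hat b)-\ell_\lambda(s\hat b)\le NK\{s-1-\log s+(s-1)^2/2\},\qquad s>0. \tag{8}
$$

The proofs are given in the Supplementary Material.

## 4 Illustrative Scenarios

Assuming the relevant moments are finite, let
$$
J=E_k\{\eta_k^2\operatorname{Var}_k(Y\mid Z,X)\},\qquad
\psi(\dot b)=E_k\{\eta_k\dot\eta_k\operatorname{Var}_k(Y\mid Z,X)\}.
$$
This functional measures the overall size of the effect in population $k$. If the baselines are known, the Cauchy–Schwarz inequality shows that the total information about $\log|\psi|$ is $n_kJ$. By Theorem 1, the efficiency of model (1) relative to the known-baseline model is at most $NK/(n_kJ)$. Recovering parametric efficiency by borrowing, in the manner of Zhang and Chen (2023), therefore requires a pooled sample of at least about $n_kJ/K$ observations.

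**Scenario I: Gaussian responses.** Suppose the only predictor is a centered Gaussian process, the errors are normal, and $q=(y,y^2)$. Rescale the response so that $Y=\eta+\varepsilon$ in population $k$, with $\varepsilon\sim N(0,1)$. Then $J=\operatorname{Var}(\eta)$ is the signal-to-noise ratio.

An admissible direction in (2) has $\dot\eta=\eta+W$, where $W$ is centered and independent of $(\eta,\varepsilon)$, so $W=0$ is optimal. The choice $h=-cy^2$ gives the score
$$
S=(1-2c)\eta\varepsilon-c(\varepsilon^2-1),
$$
and
$$
E(S\mid Y)=\{(1-2c)J-c\}\Bigl\{\frac{Y^2}{(1+J)^2}-\frac1{1+J}\Bigr\}.
$$
At $c=J/(1+2J)$ this vanishes, so $S$ is orthogonal to every baseline score. The other populations can cancel a quadratic $h$ through their parameters $\theta_r$. The total information is therefore $n_kES^2=n_kJ/(1+2J)$, with or without borrowing.

For population 0 in the first simulation of Hu, Hu and Cao, $J\approx19.8$ and $J/(1+2J)\approx0.49$. Letting $J\to\infty$ shows that $1/2\le\kappa_q(0)\le2.18$.

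**Scenario II: log-concave baselines.** Suppose every $G_k$ has a log-concave density $g_k$. Take $\dot b=b$, $\dot\theta=\theta$ and $h=\log g_0$ in (2). Up to a constant, the expression in braces is the logarithm of a log-concave conditional density. Its variance is at most one (Fradelizi, Madiman and Wang, 2016, Theorem 2.3). Thus $\mathcal I(\psi)\le1$ for all $m$, and the growth in Theorem 2 requires baselines that are not log-concave.

**Scenario III: one year of county data.** Take $m=0$ and $N=30$, a typical annual sample size in the soybean study. Suppose the unpenalized maximizer exists. By (7), the profile likelihood interval with the usual cutoff $3.84$ contains every value between $0.78$ and $1.25$ times the estimate. This holds for every linear functional of the coefficients, whatever data are observed.

## 5 Conclusion and Discussion

An unspecified baseline puts a universal limit on the relative precision of the coefficients in model (1). Borrowing helps by increasing the pooled sample size. It can also raise the limit on the information per observation, but only to $\frac14\log^2m$ at first order, and this value is attained for every smooth non-affine basis.

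The results concern the coefficients of the exponential tilt. They place no such limit on coefficients in a mean model with a specified link, as in Rathouz and Gao (2009). Theorem 2 concerns the information bound, and we have not analyzed an estimator in its extremal examples. We have also not determined the exact value of $\kappa_q(0)$ in $[1/2,2.18]$, or whether the $\log\log m$ term in Theorem 2 is necessary.

## Supplementary Material

### S1 Two inequalities for one exponential family

Let $G$ be a probability measure on $\mathbb R$. For each $\eta$ such that $\int e^{\eta u}dG(u)<\infty$, put
$$
L_\eta(y)=\eta y-\log\int e^{\eta u}dG(u),\qquad dP_\eta=e^{L_\eta}dG.
$$
Define
$$
H=\sup_\eta L_\eta,\qquad D_\eta=H-L_\eta\ge0,\qquad
\mathcal K(y',y)=\sup_\eta\exp\{-D_\eta(y')+L_\eta(y)\}.
$$
The function $H$ is lower semicontinuous. The kernel equals $\exp\{2H((y+y')/2)-H(y')\}$ when $H(y')<\infty$ and is zero otherwise, so it is measurable.

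Part (a) of the next lemma is a form of the Chernoff (1952) bound. Part (b) is the maximal inequality mentioned in Section 1.1.

**Lemma 1.** *(a) $P_\eta(D_\eta>u)\le2e^{-u}$ for all $\eta$ and $u>0$. In particular, $H<\infty$ $G$-almost everywhere.*

*(b) $\int\mathcal K(y',y)\,dG(y)\le4$ for all $y'$.*

*Proof.* (a) For $\zeta>\eta$, the set $\{L_\zeta-L_\eta>u\}$ is a right half-line. It has $P_\eta$-probability at most $e^{-u}$ by Markov's inequality. These sets are nested, so their union $A_u^+$ also has probability at most $e^{-u}$. The parameters $\zeta<\eta$ similarly give a union $A_u^-$ of left half-lines. Finally, $\{D_\eta>u\}=A_u^+\cup A_u^-$.

(b) Let $d\mu=e^HdG$, the maximized-likelihood measure of Shtarkov (1987). Consider an interval $[y_1,y_2]$. The set $A_u^-$ meets it only if $y_1\in A_u^-$, which requires $u<D_\eta(y_1)$. Likewise, $A_u^+$ meets it only if $u<D_\eta(y_2)$. Since $d\mu=e^{D_\eta}dP_\eta$,
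$$
\begin{aligned}
\mu[y_1,y_2]
&\le1+\int_0^\infty e^uP_\eta(y_1\le Y\le y_2,\ D_\eta>u)\,du\\
&\le1+D_\eta(y_1)+D_\eta(y_2).
\end{aligned}\tag{9}
$$

Fix $y'$ with $H(y')<\infty$, and put $Q(y)=\inf_\eta\{D_\eta(y')+D_\eta(y)\}$. If $y\ge y'$ and $Q(y)<u$, then (9) gives $\mu[y',y]\le1+u$. Taking an increasing union of such intervals yields $\mu\{y\ge y':Q(y)<u\}\le1+u$. The same holds to the left of $y'$. Since $\mathcal K(y',y)=e^{H(y)-Q(y)}$ almost everywhere,
$$
\int\mathcal K(y',y)\,dG(y)=\int_0^\infty e^{-u}\mu(Q<u)\,du
\le2\int_0^\infty(1+u)e^{-u}du=4.\qquad\square
$$

### S2 Proof of Theorem 1

We use an elementary bound. Suppose $U\ge0$ and $P(U>u)\le Ae^{-u}$ for all $u>0$, where $A\ge1$. With $c=\frac12\log(2A)$,
$$
E(U-c)^2\le c^2+E\{U(U-2c)\}_+
\le c^2+\int_{2c}^\infty2(u-c)Ae^{-u}du=c^2+c+1. \tag{10}
$$

Write $P_{k,\eta}$, $L_{k,\eta}$, $H_k$, $D_{k,\eta}$ and $\mathcal K_k$ for the objects of Section S1 with $G=G_k$.

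**Lemma 2.** *There is a measurable function $h$ with the following property. For every $k$ and every $\eta$ for which $P_{k,\eta}$ is defined, some constant $c_{k,\eta}$ makes*
$$
V(y)=V_{k,\eta}(y)=c_{k,\eta}-\eta y-\theta_k^\top q(y)-h(y)
$$
*nonnegative $G_0$-almost everywhere and, under $P_{k,\eta}$,*
$$
\operatorname{Var}(V)\le K,\qquad EV\le2\sqrt K,\qquad Ee^{V/4}\le3(m+1)^{1/4}. \tag{11}
$$

*Proof.* Lemma 1(a) gives $Ee^{D_{k,\eta}/2}\le3$ under $P_{k,\eta}$.

Suppose first that $m=0$ or $q$ is affine. Then each $P_{k,\eta}$ equals $P_{0,\zeta}$ for some $\zeta$. Take $h=-H_0$ and $V=D_{0,\zeta}$. Applying (10) with $A=2$ gives
$$
E(V-\log2)^2\le\log^22+\log2+1<2.18,
$$
and (11) follows.

In the general case, let $w_k=dG_k/dG_0>0$. For $\phi\ge0$, define
$$
T\phi(y)=\sum_{k=0}^m w_k(y)\int\mathcal K_k(y',y)\phi(y')\,dG_0(y').
$$
By Lemma 1(b) and Tonelli's theorem, $\int T\phi\,dG_0\le4(m+1)\int\phi\,dG_0$. Following Rubio de Francia, set
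$$
A=\tfrac92(m+1),\qquad\phi=\sum_{j\ge0}A^{-j}T^j1.
$$
Then $\phi\ge1$, $\int\phi\,dG_0\le9$ and $T\phi\le A\phi$. Take $h=-\log\phi$, with any value on the null set where $\phi=\infty$.

Fix $k$ and $\eta$, and write
$$
D=D_{k,\eta},\qquad f=\frac{dP_{k,\eta}}{dG_0}=w_ke^{L_{k,\eta}},\qquad
C=\int e^{-D}\phi\,dG_0\in(0,9].
$$
The definition of $\mathcal K_k$ gives $A\phi\ge T\phi\ge Cf$. Hence $V=\log\{A\phi/(Cf)\}$ is nonnegative and has the required form. Under $P_{k,\eta}$,
$$
Ee^{V-D}=\frac AC\int e^{-D}\phi\,dG_0=A. \tag{12}
$$

Decompose $V=\min(V,D)+(V-D)_+$. By Lemma 1(a) and (12), the two terms have tails at most $2e^{-u}$ and $Ae^{-u}$. Apply (10) to each, with $c_1=\log2$ and $c_2=\frac12\log(m+1)+\log3$. Since $c_2>7/8$, we have $c_2^2+c_2+1\le(c_2+3/4)^2$. Minkowski's inequality gives
$$
\|V-c_1-c_2\|_2\le1.48+c_2+\tfrac34\le\tfrac12\{\log(m+1)+7\}=\sqrt K.
$$
Also $c_1+c_2\le\sqrt K$, which proves the first two bounds in (11). Finally,
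$$
Ee^{V/4}\le(Ee^{D/2})^{1/2}(Ee^{(V-D)/2})^{1/2}\le3^{1/2}A^{1/4}\le3(m+1)^{1/4}.\qquad\square
$$

Use this $h$ in (4). At a predictor value with original linear predictor $\eta$, the conditional distribution along the path is
$$
dP^s_{k,\eta}\propto
\exp\{s\eta y+s\theta_k^\top q(y)+(s-1)h(y)\}\,dG_0
\propto e^{-(s-1)V_{k,\eta}}dP_{k,\eta}. \tag{13}
$$
By (11) and $V\ge0$, this can be normalized for $s>3/4$. Taking $\eta=0$ shows that the baselines can be normalized too.

Thus (13) is an exponential family in $s$, with information $\operatorname{Var}(V)\le K$ at $s=1$. The direction $(b,\theta,h)$ is admissible in (2), so $\mathcal I(\psi)\le K$. $\square$

### S3 Proof of Theorem 2

We construct conditional distributions that each compare the means of $h$ on two sets. These comparisons form a cycle, so that $h$ cancels from their sum.

**Step 1: preliminaries.** After an affine change of the response, assume that the hypothesis holds on a neighborhood of $[0,1]$. All baselines will be supported in $[0,1]$. Removing redundant components, assume that $1,q_1,\ldots,q_d$ are linearly independent there.

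Let $\theta_*^\top q$ be strictly convex, and obtain $r$ from it by subtracting its right tangent line at zero. Then $r>0$ on $(0,1]$, and $r(y)/y$ decreases strictly to zero as $y\downarrow0$. Up to a constant, any function $\zeta y+c\,r(y)$ equals $\eta y+c\,\theta_*^\top q(y)$ for a suitable $\eta$.

Choose a power $v(y)=y^e$, with $e\ge2$ an integer, outside the span of $1,q_1,\ldots,q_d$. By linear independence, there are points $0<a_0<\cdots<a_{d+1}<1$, called *anchors*, such that the square matrix $\Delta$ with rows
$$
(\Delta_lv,\ \Delta_lq^\top)=\bigl(v(a_l)-v(a_{l-1}),\ q(a_l)^\top-q(a_{l-1})^\top\bigr),
\qquad l=1,\ldots,d+1,
$$
is invertible.

For a finite measure $G$, say that $f$ *$\epsilon$-links* disjoint sets $A$ and $B$ if, after adding a constant to $f$,
$$
\sup_A|f+\log G(A)|<\epsilon,\qquad
\sup_B|f+\log G(B)|<\epsilon,\qquad
\int_{(A\cup B)^c}e^fdG<\epsilon.
$$
As $\epsilon\to0$, the distribution proportional to $e^fG$ then dominates $\{1-o(1)\}\{G(\cdot\mid A)+G(\cdot\mid B)\}/2$. Write $\bar R(A)$ for the mean of $R$ under $G(\cdot\mid A)$. For any $R$ with finite variance under the tilted distribution,
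$$
\operatorname{Var}(R)\ge\frac{1-o(1)}4\{\bar R(A)-\bar R(B)\}^2,
\qquad
\bar f(A)-\bar f(B)=\log\frac{G(B)}{G(A)}+o(1). \tag{14}
$$

**Step 2: the main links.** Put
$$
M=m+1-2\nu,\qquad p=1/\nu,\qquad L=\log(\nu-1),\qquad L_*=-M\log(1-p)\ge M/\nu.
$$
On points $a_0>y_0>y_1>\cdots>y_M>y_{M+1}=0$, place the masses
$$
G\{y_0\}=1,\qquad G\{y_j\}=p(1-p)^{j-1}\quad(1\le j\le M),\qquad G\{0\}=(1-p)^M.
$$
Let $A_j=\{y_j\}$ and $B_j=\{y_{j+1},\ldots,y_{M+1}\}$, so that $G(B_j)=(1-p)^j$. Assign the populations as follows.

| Type | Number of populations | Function $f$ | Sets $(A,B)$ | $\log\{G(B)/G(A)\}$ |
|---|---|---|---|---|
| $0$ | $\nu$, including population 0 | $0$ | $(A_0,B_0)$ | $0$ |
| $j=1,\ldots,M$ | one of each | $L\{2y/y_j-r(y)/r(y_j)\}$ | $(A_j,B_j)$ | $L$ |
| $*$ | $\nu$ | $-L_*y/y_0+\Gamma\{r(y)/r(y_0)-y/y_0\}$ | $(A_{M+1},A_0)$ | $L_*$ |

For any $\epsilon>0$ and any sufficiently small $y_0$, all these functions can be made $\epsilon$-links. This is immediate for type 0.

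For type $j$, choose the points successively so that each ratio $y_j/y_{j-1}$ is small and $r(y_j)/y_j\le r(y_{j-1})/(3y_{j-1})$. Then
$$
f(y_j)=L,\qquad
0\le f\le2Ly_{j+1}/y_j\ \text{ on }B_j,\qquad
f(y_i)\le-Ly_{j-1}/y_j\ \text{ for }i<j,
$$
which gives the link.

For type $*$, the term multiplying $\Gamma$ vanishes at $0$ and $y_0$ and is strictly negative between them. It suffices to take $\Gamma$ large.

Let $c_k$ be the coefficient of $r$ in the function assigned to population $k$, and set $\theta_k=c_k\theta_*$. In particular, $\theta_0=0$.

**Step 3: the anchor links.** Add the masses $G\{a_l\}=e^{-\Lambda v(a_l)}$. The main links persist for large $\Lambda$. For each population $k$ and each $l\ge1$, choose the linear coefficient of $f_{k,l}(y)=\zeta y+c_kr(y)$ so that
$$
f_{k,l}(a_l)-f_{k,l}(a_{l-1})=\Lambda\Delta_lv.
$$
The tilted masses at these two anchors are then equal. As $\Lambda\to\infty$ with the choices of Step 2 fixed, $f_{k,l}(y)=\Lambda\sigma_ly+O(1)$, where $\sigma_l=\Delta_lv/(a_l-a_{l-1})$.

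The logarithm of the tilted mass at an anchor $a$ is $\Lambda\{\sigma_la-v(a)\}+O(1)$. By strict convexity, the expression in braces is largest exactly at $a_{l-1}$ and $a_l$, and is positive there. At the points $y_j$, the logarithm of the tilted mass is at most $\Lambda\sigma_ly_0+O(1)$. Hence, provided $y_0$ was chosen small enough, every $f_{k,l}$ $\epsilon$-links $\{a_l\}$ and $\{a_{l-1}\}$ for large $\Lambda$.

Now spread each atom uniformly over an interval of length $\delta$ to its right, and replace the linked sets by the corresponding unions of intervals. There are finitely many links, each given by a continuous function, so all persist for small $\delta$. Normalize $G$ to obtain $G_0$.

Take $\rho_k=1/(m+1)$ and $\gamma_k=1$, and fix $\omega\in(0,1)$. In population $k$, let $Z$ equal the linear predictor of the main link with probability $1-\omega$. Let it equal that of each anchor link with probability $\omega/(d+1)$.

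**Step 4: removing the finite-dimensional nuisance parameters.** Keep $m,\nu,\omega$ fixed. Consider a sequence of these models with $\epsilon,y_0,\delta\to0$ and $\Lambda\to\infty$. In each model, choose a direction within $o(1)$ of the infimum in (2) for $\psi=\gamma_0$. Its objective value is bounded, by Theorem 1.

Write $\tau_k=\dot\gamma_k$ and $\xi_k=\dot\theta_k-\tau_k\theta_k$, so that $\tau_0=1$ and $\xi_0=0$. At a design point with linking function $f$, the expression in (2) is, up to a constant,
$$
R=\tau_kf+\xi_k^\top q+h.
$$
Every link has a fixed positive weight in (2). By (14), the anchor links therefore give
$$
\tau_k\{\Lambda\Delta_lv+o(1)\}+\xi_k^\top\{\Delta_lq+o(1)\}+\Delta_l\bar h=O(1),
$$
where $\Delta_l\bar h$ is the difference of the means of $h$ on the two anchor intervals. Subtracting the relation for $k=0$ yields
$$
\{\Delta+o(1)\}\begin{pmatrix}(\tau_k-1)\Lambda\\ \xi_k\end{pmatrix}=O(1).
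$$
Since $\Delta$ is invertible, $\tau_k\to1$ and $\xi_k=O(1)$.

**Step 5: summing around the cycle.** Let $C_k=\bar R(A)-\bar R(B)$ for the main link of population $k$. Put $h_j=\bar h(A_j)$ and $u_j=\bar h(B_j)$. The sets in the main links shrink to zero, where $q$ is continuous. By Step 4 and (14), up to $o(1)$,
$$
C_k=\begin{cases}
h_0-u_0&\text{for type }0,\\
L+h_j-u_j&\text{for type }j,\\
L_*+h_{M+1}-h_0&\text{for type }*.
\end{cases}
$$
The geometric masses give $u_{j-1}=ph_j+(1-p)u_j$, and $u_M=h_{M+1}$. Therefore
$$
\sum_{j=1}^M(h_j-u_j)=\nu\sum_{j=1}^M(u_{j-1}-u_j)=\nu(u_0-h_{M+1}).
$$
Types $0$ and $*$ each occur $\nu$ times, so all terms involving $h$ cancel:
$$
\sum_{k=0}^mC_k=ML+\nu L_*+o(1)\ge M(L+1)+o(1).
$$
By (14) and the Cauchy–Schwarz inequality,
$$
\liminf\mathcal I(\gamma_0)\ge\frac{1-\omega}4\Bigl\{\frac{M(L+1)}{m+1}\Bigr\}^2.
$$
Letting $\omega\downarrow0$ proves (5). The choice $\nu=\lceil m/\log m\rceil$, together with Theorem 1, gives the asymptotic statement. $\square$

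The construction also applies to a functional predictor: take $X=Z\varphi$, $\beta_k=\varphi$ and $\psi(b)=\langle\varphi,\beta_0\rangle$, with $\|\varphi\|=1$.

### S4 Proof of Theorem 3

For $s\ge1$, (13), the bound $V\ge0$ and Jensen's inequality give
$$
\operatorname{Var}_s(V)
\le\frac{E\{(V-EV)^2e^{-(s-1)V}\}}{Ee^{-(s-1)V}}
\le Ke^{(s-1)EV}\le Ke^{2(s-1)\sqrt K}.
$$
Put $\delta=\epsilon/\sqrt K$. On $[1,1+\delta]$, the total Fisher information $I(s)$ is therefore at most $NKe^{2\epsilon}$.

We apply the van Trees inequality (Gill and Levit, 1995). For a regular one-parameter family and an absolutely continuous prior density $w$ vanishing at the endpoints, it states that
$$
\int E_s(\hat s-s)^2w(s)\,ds\ge
\Bigl\{\int I(s)w(s)\,ds+\int\frac{w'(s)^2}{w(s)}\,ds\Bigr\}^{-1}.
$$
The squared-cosine density on $[1,1+\delta]$ has $\int w'^2/w=4\pi^2/\delta^2$. Thus every estimator $\hat s$ satisfies
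$$
\sup_{1\le s\le1+\delta}E_s\Bigl(\frac{\hat s}s-1\Bigr)^2
\ge\frac{(1+\delta)^{-2}}{NKe^{2\epsilon}+4\pi^2K\epsilon^{-2}}
\ge\frac{e^{-4\epsilon}}{K(N+4\pi^2\epsilon^{-2})},
$$
where we used $\delta\le\epsilon$. Taking $\hat s=\hat\psi/\psi(b)$ proves (6).

For the RISE, take $\hat s=\langle\hat\beta_k,\beta_k\rangle/\|\beta_k\|^2$. Then $\|\hat\beta_k-s\beta_k\|^2/\|s\beta_k\|^2\ge(\hat s/s-1)^2$. $\square$

### S5 Proof of Theorem 4

Expression (3) is nonpositive, is invariant under a common rescaling of the masses, and is jointly concave in $(b,\theta,\log p)$. Hence $s\mapsto\ell(sb)$ is finite, concave and continuous.

Fix $s>0$ and any $(\theta,p)$. Apply Lemma 2 to the parameter value with coefficients $sb$ and discrete baseline $p$. Move along (4) by the factors $1+u$ and $1-u$, where $0<u\le1/8$. By (13), the sum of the two new values of $l_n$, minus twice the original value, equals
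$$
-\sum_{k,i}\log\bigl(Ee^{uV_{k,i}}\,Ee^{-uV_{k,i}}\bigr).
$$
Here $V_{k,i}$ is the variable of Lemma 2 under the conditional distribution for observation $(k,i)$. If $V'$ is an independent copy of $V$, then (11) gives
$$
Ee^{uV}Ee^{-uV}=E\cosh\{u(V-V')\}\le1+Ku^2+Cu^4,
$$
where $C$ depends only on $m$. Taking the supremum over $(\theta,p)$ yields
$$
\ell\{s(1+u)b\}+\ell\{s(1-u)b\}-2\ell(sb)\ge-N(Ku^2+Cu^4).
$$
Since $-\log(1-u^2)\ge u^2$, the function $F(s)=\ell(sb)-NK\log s$ satisfies
$$
F(s+su)+F(s-su)-2F(s)\ge-NCu^4.
$$

For any $\epsilon>0$, the continuous function $F(s)+\epsilon s^2$ thus has positive symmetric second differences at each point, for all sufficiently small increments. It cannot exceed one of its chords, since the difference would then have an interior maximum. It is therefore convex, and letting $\epsilon\downarrow0$ shows that $F$ is convex.

Concavity of $s\mapsto\ell(sb)$ and convexity of $F$ together imply that both are differentiable. Let $\hat b$ be a maximizer, and put $\Pi=\sum_k\lambda_k\|\hat\beta_k''\|^2$, with $\Pi=0$ in the unpenalized case. Optimality along the ray gives $\frac{d}{ds}\ell(s\hat b)=2\Pi$ at $s=1$. The tangent inequality for $F$ becomes
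$$
\ell(s\hat b)\ge\ell(\hat b)+2\Pi(s-1)-NK(s-1-\log s). \tag{15}
$$
For $\Pi=0$, this is (7).

Since $\ell\le0$, dividing (15) by $s$ and letting $s\to\infty$ gives $2\Pi\le NK$. Rearranging (15) gives
$$
\ell_\lambda(\hat b)-\ell_\lambda(s\hat b)\le NK(s-1-\log s)+\Pi(s-1)^2,
$$
which proves (8). $\square$
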